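# Universal Schedules for the Stochastic Golden Ratio Algorithm in Monotone Games with Nonlinear Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which preset parameters make the sampling-based golden ratio algorithm converge on every monotone stochastic generalized game. The games have compact convex strategy sets, a Lipschitz pseudo-gradient, convex coupling constraints with Lipschitz gradients and a Slater point, and unbiased samples of bounded variance. For nonincreasing step sizes $\alpha_k$, batch sizes $M_k$ and averaging parameter $\delta\in(0,1)$, the iterates converge almost surely to a variational equilibrium of every such game if and only if

$$\delta>\tfrac13,\qquad \sum_k\alpha_k^2=\infty,\qquad \liminf_{k\to\infty}\ \alpha_k\sum_{j<k}\alpha_j=0,\qquad \sum_k\frac{\alpha_k^2}{M_k}<\infty .$$

The third condition prevents a windup of the multipliers caused by curved constraints. No power-law step size satisfies the conditions, but $\alpha_k\asymp(k\ln k)^{-1/2}$ with $M_k\asymp(\ln\ln k)^2$ does. Among the schedules that satisfy them, the optimal worst-case exponent of the best-iterate residual is $1/6$ in iterations and $1/8$ in samples. Staircase schedules approach both exponents. With affine constraints, or with a preset reset of the multiplier, the third condition relaxes to $\alpha_k\to0$ and every iteration exponent below $1/2$ is achievable.

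## I. Introduction

Shared safety requirements in uncertain multi-agent systems lead to games with coupling chance constraints. Yadollahi, Kebriaei and Soudjani [1] tighten these into convex expected-value constraints. They seek a stochastic generalized Nash equilibrium (SGNE) of the tightened game with a sampled version of Malitsky's golden ratio algorithm [2]. Their step sizes are fixed in advance, so no agent has to know or estimate a constant of the game. This raises the question studied here: *which preset schedules work for all games, and how fast can they be?*

The stochastic golden ratio iteration was analyzed in [3] with superlinearly growing batches and a constant step size limited by a global Lipschitz constant. In the deterministic case, the range of the averaging parameter was enlarged in [4]. Soe, Tam and Vetrivel [5] established the sharp range $\delta>1/3$, using constant or adaptive steps. Preset diminishing steps were treated in [6] under strong pseudomonotonicity.

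Under mere monotonicity, diminishing steps are more delicate. Divergence of $\sum_k\alpha_k^2$ is the classical condition of Brézis and Lions for the proximal point method [7]. Stochastic extragradient can cycle with square-summable steps [8], and its single-sample version can be unbounded without them [9].

Nonlinear coupling constraints add a further difficulty: the primal-dual operator is not globally Lipschitz. For this reason, [10] describes line searches or adaptive rules as required for primal-dual methods, and uses Tikhonov regularization in the primal space instead (see also [11]). We show that preset steps do suffice for the unregularized primal-dual iteration, but only in a narrow range. That range excludes both step sizes recommended in [1], so the convergence theorem of [1] needs correction (Remark 2).

The contributions, for nonincreasing steps and under Assumptions 1–2 below, are as follows.

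- We give necessary and sufficient conditions for almost sure convergence on all games (Theorem 1). The threshold $1/3$ is that of [5]. To our knowledge, the characterization and the condition that controls the multipliers are new.
- We determine the order of the worst-case best-iterate residual of every such schedule. The optimal exponents are $1/6$ in iterations and $1/8$ in samples (Theorem 2).
- We show that affine constraints, or a preset multiplier reset, allow every iteration exponent below $1/2$ (Theorem 3).
- We show that the same step-size and batch conditions characterize mini-batch extragradient (Proposition 4).

**Notations:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. For a closed convex set $\mathcal Z$, $\mathrm{proj}_{\mathcal Z}$ is the projection and $\mathcal N_{\mathcal Z}$ the normal cone. Vectors are stacked by $\mathrm{col}(\cdot)$. We write $\mathbb E_k$ for expectation conditional on the samples drawn before iteration $k$.

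## II. Modeling Framework and Problem Statement

We use the tightened game of [1]. Player $i\in\{1,\dots,N\}$ selects an open-loop strategy $u^i$ in a nonempty compact convex set $\mathcal D^i$, and $\mathcal D=\prod_i\mathcal D^i$. The state trajectory $s$ is affine in the profile $u$ and the disturbance $w$. Costs and constraint functions are sums of a function of $s$ and a function of $u$.

Each chance constraint $\mathbb P\{\bar\xi^j(u,w)\le0\}\ge1-\gamma^j$, $j=1,\dots,m$, is replaced by $\mathbb E[g^j(u,w)]\le0$, where $g^j$ is $\bar\xi^j$ plus a constant margin. Player $i$ solves

$$\min_{u^i\in\mathcal D^i}\ \mathbb E[J^i(u,w)]\quad\text{s.t.}\quad \mathbb G(u):=\mathbb E[g(u,w)]\le0,$$

where $J^i$ is convex and differentiable in $u^i$. Let $\mathbb F=\mathrm{col}(\nabla_{u^i}\mathbb E[J^i])_{i=1}^N$, and let $\mathbb H$ be the matrix with columns $\nabla\mathbb G^j$.

**Assumption 1.** On $\mathcal D$, the map $\mathbb F$ is monotone and $\ell_F$-Lipschitz, each $\mathbb G^j$ is convex, and $\mathbb H$ is $\ell_H$-Lipschitz. There is $\hat u\in\mathcal D$ with $\mathbb G(\hat u)<0$.

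**Assumption 2.** The samples of $w$ are i.i.d. The quantities $\mathrm{col}(\nabla_{u^i}J^i(u,w))_i$, $g(u,w)$ and $\nabla_ug(u,w)$ are unbiased estimates of $\mathbb F(u)$, $\mathbb G(u)$ and $\mathbb H(u)$, with variances bounded uniformly on $\mathcal D$.

A game satisfying both assumptions is called *admissible*. Joint convexity of $\mathbb G$ and Lipschitz continuity of $\mathbb H$ are used implicitly in [1, Lemma 1], and we state them explicitly.

A variational SGNE (v-SGNE) is a feasible $u_\star$ such that $\langle\mathbb F(u_\star),u-u_\star\rangle\ge0$ for all feasible $u$. For $z=\mathrm{col}(u,\lambda)\in\mathcal Z:=\mathcal D\times\mathbb R^m_{\ge0}$, define

$$\mathcal A(z)=\mathrm{col}\big(\mathbb F(u)+\mathbb H(u)\lambda,\,-\mathbb G(u)\big),\qquad \mathrm{res}(z)=\|z-\mathrm{proj}_{\mathcal Z}(z-\mathcal A(z))\|.$$

The zeros of the continuous function $\mathrm{res}$ form the set $\mathcal Z_\star$ of KKT points. By compactness and Slater's condition, $\mathcal Z_\star$ is nonempty and its primal components are exactly the v-SGNE [12].

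**Lemma 1.** *Under Assumption 1, $\mathcal A$ is monotone on $\mathcal Z$. With $\ell=\ell_F+2\max_{\mathcal D}\|\mathbb H\|$, for all $z,z'\in\mathcal Z$ and $v\in\mathcal N_{\mathcal Z}(z)$,*

$$\|\mathcal A(z)-\mathcal A(z')\|\le(\ell+\ell_H\|\lambda\|)\|z-z'\|,\qquad \mathrm{res}(z)\le\|\mathcal A(z)+v\|. \tag{1}$$

*Proof.* The product $\langle\mathcal A(z)-\mathcal A(z'),z-z'\rangle$ is the sum of $\langle\mathbb F(u)-\mathbb F(u'),u-u'\rangle$, the term $\lambda^\top[\mathbb G(u')-\mathbb G(u)-\mathbb H(u)^\top(u'-u)]$, and the same term with $z,z'$ exchanged. All three are nonnegative. The first bound follows from $\mathbb H(u)\lambda-\mathbb H(u')\lambda'=(\mathbb H(u)-\mathbb H(u'))\lambda+\mathbb H(u')(\lambda-\lambda')$. The second follows from $z=\mathrm{proj}_{\mathcal Z}(z+v)$ and nonexpansiveness. ∎

**Algorithm 1** (semi-decentralized golden ratio iteration of [1]).

*Initialization:* $z_0,\tilde z_{-1}\in\mathcal Z$.

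*Iteration $k$:* Each agent draws $M_k$ fresh samples. Hats denote the resulting sample averages at $u_k$.

1. The coordinator sets $\tilde\lambda_k=(1-\delta)\lambda_k+\delta\tilde\lambda_{k-1}$ and $\lambda_{k+1}=\mathrm{proj}_{\mathbb R^m_{\ge0}}(\tilde\lambda_k+\alpha_k\widehat G_k)$.
2. Player $i$ sets $\tilde u^i_k=(1-\delta)u^i_k+\delta\tilde u^i_{k-1}$ and $u^i_{k+1}=\mathrm{proj}_{\mathcal D^i}\big(\tilde u^i_k-\alpha_k(\widehat F^i_k+\widehat H^i_k\lambda_k)\big)$.

In compact form, $z_{k+1}=\mathrm{proj}_{\mathcal Z}(\tilde z_k-\alpha_k\widehat{\mathcal A}_k)$ with $\widehat{\mathcal A}_k=\mathcal A(z_k)+e_k$. By Assumption 2, there is a constant $\sigma$ of the game such that

$$\mathbb E_k[e_k]=0,\qquad \mathbb E_k\|e_k\|^2\le\frac{\sigma^2(1+\|\lambda_k\|^2)}{M_k},\qquad \mathbb E_k\|\widehat G_k-\mathbb G(u_k)\|^2\le\sigma^2. \tag{2}$$

With $p_k:=z_{k+1}-\tilde z_k$ for $k\ge-1$, the averaging step gives, for $k\ge0$,

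$$\tilde z_{k+1}=\tilde z_k+(1-\delta)p_k,\qquad z_k=\tilde z_k+\delta p_{k-1}. \tag{3}$$

**Definition 1.** A *schedule* consists of $\delta\in(0,1)$, a positive nonincreasing sequence $(\alpha_k)$ and positive integers $(M_k)$. It is *universal* if, for every admissible game and every initialization, $u_k$ converges almost surely (a.s.) to a v-SGNE.

Set

$$S_k=\sum_{j<k}\alpha_j,\qquad Q_k=\sum_{j<k}\alpha_j^2,\qquad B=\sum_{j\ge0}\frac{\alpha_j^2}{M_j}.$$

We will show that universality is equivalent to the following four conditions:

- **(C1)** $\delta>1/3$.
- **(C2)** $Q_k\to\infty$.
- **(C3)** $\liminf_k\alpha_kS_k=0$.
- **(C4)** $B<\infty$.

Since $S_k\ge\alpha_0$ for $k\ge1$, (C3) implies $\alpha_k\to0$.

## III. Obstructions to Convergence

The games in this section have horizon one, $s_0=0$ and bounded disturbances.

### A. Multiplier windup

Consider one player with $\mathcal D=[-1,1]$ and $s_1=u+w$, where $w$ has any distribution on $[-\frac1{20},\frac1{20}]$. For $K>0$, let

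$$J=\tfrac K2u^2,\qquad \bar\xi=K\big(s_1^2-\tfrac12\big),\qquad g=\bar\xi+\tfrac K4. \tag{4}$$

The function $\bar\xi(u,\cdot)$ varies by at most $K/5$, so the margin $K/4$ is a valid tightening for every $\gamma$. The game is admissible and strongly monotone. Its only KKT point is $(0,0)$, where the constraint is inactive.

**Proposition 1.** *Suppose (C3) fails, so that $c:=\inf_{k\ge1}\alpha_kS_k>0$. In (4), take $K\ge\max\{2/\alpha_0,\,2/\sqrt{(1-\delta)c}\}$ and $z_0=\tilde z_{-1}=(1,0)$. Then, on every sample path, $u_k=(-1)^k$ and $\lambda_k\to\infty$. Every iterate violates the safety constraint $\bar\xi\le0$ with probability one.*

*Proof.* When $|u|=1$, every sample satisfies $\bar\xi>0$, $g\ge K/2$ and $u\nabla_ug\ge K$. We show by induction that

$$u_k=(-1)^k,\qquad \lambda_k\ge\tilde\lambda_k\ge(1-\delta)KS_k/2.$$

This holds for $k=0$. If it holds at $k$, then $\lambda_{k+1}=\tilde\lambda_k+\alpha_k\widehat G_k$ and $\tilde\lambda_{k+1}=\tilde\lambda_k+(1-\delta)\alpha_k\widehat G_k$, which gives the multiplier bounds at $k+1$. Moreover,

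$$u_k\,\alpha_k(\widehat F_k+\widehat H_k\lambda_k)\ge\alpha_kK(1+\lambda_k)\ge2,$$

using $\alpha_0K\ge2$ for $k=0$ and $(1-\delta)K^2c/2\ge2$ for $k\ge1$. Since $|\tilde u_k|\le1$, the projection returns $u_{k+1}=-u_k$. Finally, $S_k\to\infty$, since otherwise $\alpha_kS_k\to0$. ∎

The mechanism is a feedback loop. An overshoot violates the constraint and raises the multiplier, which increases the curvature seen by the player and causes the next overshoot.

### B. Cycling

Consider two players with $\mathcal D=[-1,1]^2$ and, for $\omega>0$,

$$J^1=\omega u^1u^2=-J^2,\qquad g\equiv-1,\qquad u_0=\tilde u_{-1}=(\tfrac12,0),\qquad \lambda_0=\tilde\lambda_{-1}=0. \tag{5}$$

The multiplier stays at zero, and $u=0$ is the only v-SGNE. Part (ii) below adapts [5, Example 2.5] to variable steps and a compact domain.

**Proposition 2.** *For (5), the following hold.*

*(i) If $\omega^2Q_n\le1/100$, then $1/3\le\|u_k\|\le2/3$ for all $k\le n$.*

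*(ii) If $\delta\le1/3$ and $\omega\alpha_0\le1/10$, then $u_k\not\to0$.*

*Proof.* We have $p_{-1}=0$ and $\|p_k\|\le\alpha_k\|\mathbb F(u_k)\|=\omega\alpha_k\|u_k\|$. If the primal projection is inactive at step $k$, then $p_k\perp u_k$, and (3) yields

$$\|\tilde u_{k+1}\|^2-\|\tilde u_k\|^2=(1-\delta)\big[(1-\delta)\|p_k\|^2-2\delta\langle p_k,p_{k-1}\rangle\big]. \tag{6}$$

(i) Let $k<n$. Suppose the bounds hold up to index $k$ and the projection was inactive before step $k$. Summing (6) gives

$$\big|\|\tilde u_k\|^2-\tfrac14\big|\le(1-\delta^2)\sum_{j<k}\|p_j\|^2\le\tfrac1{100}.$$

Thus $0.48\le\|\tilde u_k\|\le0.51$. Since $\omega\alpha_k\|u_k\|\le0.1$, the projection is inactive at step $k$ and $0.38\le\|u_{k+1}\|\le0.61$.

(ii) Suppose $u_k\to0$, so that $\tilde u_k\to0$. Let $n$ be the last index with $\|\tilde u_n\|\ge1/4$. Since $\omega\alpha_k\|u_k\|\le\sqrt2/10$, for $k\ge n$ we have $\|\tilde u_k\|\le0.4$ and the projection is inactive. Put $\Phi_k=\|\tilde u_k\|^2-\delta(1-\delta)\|p_{k-1}\|^2$. By (6),

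$$\Phi_{k+1}-\Phi_k=(1-\delta)\big[(1-3\delta)\|p_k\|^2+\delta\|p_k-p_{k-1}\|^2\big]\ge0,\qquad k\ge n.$$

Hence $\|\tilde u_k\|^2\ge\Phi_n\ge\frac1{16}-\frac1{200}$ for all $k\ge n$, a contradiction. ∎

### C. Persistent sampling noise

Consider one player with $\mathcal D=[-1,1]$, $g\equiv-1$ and $s_1=u+w$, where $w=\pm2$ with equal probabilities. The cost is $s_1^2/2$ for $|s_1|\le1$ and $|s_1|-1/2$ otherwise. The sampled gradient is $\operatorname{sign}w$, so $\mathbb F\equiv0$. Start the multiplier at zero.

**Proposition 3.** *If $\alpha_k\to0$ and (C4) fails, then in this game $u_k$ a.s. has no limit.*

*Proof.* We identify $e_k$ with its primal component, an average of $M_k$ independent signs. If $u_k$ converges, so does $\tilde u_k$, which then eventually remains in $[-\frac12,1]$ or in $[-1,\frac12]$. By symmetry, it suffices to exclude the first case.

Fix $n$ with $\alpha_n\le\frac12$, and let $\tau$ be the first $k\ge n$ with $\tilde u_k<-\frac12$. Put $y_k=1-\tilde u_k\in[0,2]$. For $n\le k<\tau$,

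$$y_{k+1}-y_k=(1-\delta)\max\{\alpha_ke_k,-y_k\}.$$

This increment has nonnegative conditional mean. By the symmetry of $e_k$, its conditional second moment is at least $(1-\delta)^2\alpha_k^2/(2M_k)$. Therefore

$$4\ge\mathbb E[y_{k\wedge\tau}^2]\ge\frac{(1-\delta)^2}{2}\,\mathbb P\{\tau=\infty\}\sum_{j=n}^{k-1}\frac{\alpha_j^2}{M_j}.$$

Letting $k\to\infty$ gives $\mathbb P\{\tau=\infty\}=0$ for every such $n$. ∎

## IV. Convergence Analysis of Algorithm 1

The Lipschitz modulus in (1) and the variance in (2) both grow with the multiplier. We therefore prove an energy inequality for those iterations at which the multiplier is not too large. We then show that, under (C3), all late iterations are of this kind.

Assume (C1), and set $b=\max\{1-2\delta,0\}$ and $\kappa=(\delta-b)/6>0$. Call iteration $k\ge1$ *regular* if

$$\alpha_k(\ell+\ell_H\|\lambda_k\|)\le\kappa/4. \tag{7}$$

For $z_\star\in\mathcal Z_\star$, define $\epsilon_k=\alpha_k^2\|e_k\|^2$, $\theta_k=\|p_k\|^2+\|p_{k-1}\|^2+\epsilon_k$, and

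$$V_k=1+\frac{\|\tilde z_k-z_\star\|^2}{1-\delta}+(b+4\kappa)\|p_{k-1}\|^2+\kappa\|p_{k-2}\|^2+\frac6\kappa\epsilon_{k-1}.$$

**Lemma 2.** *Let Assumption 1 and (C1) hold. At every regular iteration,*

$$V_{k+1}+\kappa\theta_k\le V_k+\frac{13}\kappa\epsilon_k-2\alpha_k\langle e_k,z_k-z_\star\rangle, \tag{8}$$

$$\alpha_k^2\,\mathrm{res}(z_{k+1})^2\le6\theta_k. \tag{9}$$

*Proof.* See Appendix. ∎

An *instance* is an admissible game with an initialization. It has *size at most $R$* if $R$ bounds $\ell$, $\ell_H$, $\sigma$, $\|z_0\|$, $\|\tilde z_{-1}\|$, $\mathrm{dist}(0,\mathcal Z_\star)$, and the maxima of $\|u\|$, $\|\mathbb F(u)\|$ and $\|\mathbb G(u)\|$ over $\mathcal D$. Below, $C$ denotes constants that depend only on $R$, $\delta$, and upper bounds for $\alpha_0$ and $B$.

For $n\ge1$, let $\tau_n$ be the first $k\ge n$ that violates (7), with $\tau_n=\infty$ if there is none. This is a stopping time.

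**Lemma 3.** *Let (C1) and (C4) hold. For every instance of size at most $R$, every $n\ge1$ and every $\Lambda>0$:*

*(i) $\mathbb P\{\tau_n<\infty\}\le C\alpha_n^2(1+S_n^2)$.*

*(ii) $\mathbb P\{\|\lambda_k\|>\Lambda\text{ for some }n\le k<\tau_n\}\le C(1+S_n^2)/\Lambda^2$.*

*(iii) $\mathbb E\sum_{k<\tau_n}\alpha_k^2\,\mathrm{res}(z_{k+1})^2\le C(1+Q_n)(1+S_n^2)$.*

*(iv) If (C2) also holds, then a.s. on $\{\tau_n=\infty\}$, $z_k$ converges to a point of $\mathcal Z_\star$.*

*Proof.* Take $z_\star\in\mathcal Z_\star$ of least norm. At every iteration, regular or not, $\|\lambda_{k+1}-\tilde\lambda_k\|\le\alpha_k\|\widehat G_k\|$. By (2), this quantity has $L^2$ norm at most $2R\alpha_k$. Hence $\lambda_k$ and $\tilde\lambda_k$ have $L^2$ norm at most $R+2RS_k$, and $p_k$ has $L^2$ norm at most $2R(1+\alpha_0)$. Using (2) for $\epsilon_{k-1}$, we obtain

$$\mathbb E[V_k]\le C(1+S_k^2). \tag{10}$$

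By (3), $1+\|\lambda_k\|^2\le CV_k$. So, on the event that $k$ is regular, (2) and (8) give

$$\mathbb E_k[V_{k+1}+\kappa\theta_k]\le\big(1+C\alpha_k^2/M_k\big)V_k. \tag{11}$$

With the constant in (11), put $\pi_k=\prod_{j=n}^{k-1}(1+C\alpha_j^2/M_j)\le e^{CB}$. The process

$$Y_k=\frac{V_k}{\pi_k}+\kappa\sum_{j=n}^{k-1}\frac{\theta_j}{\pi_{j+1}},\qquad k\ge n,$$

stopped at $\tau_n$, is a nonnegative supermartingale. Its maximal inequality and its bounded expectation give, by (10),

$$\mathbb P\Big\{\sup_{k\ge n}V_{k\wedge\tau_n}\ge v\Big\}\le\frac{C(1+S_n^2)}v,\qquad \mathbb E\sum_{n\le k<\tau_n}\theta_k\le C(1+S_n^2). \tag{12}$$

If $\tau_n<\infty$, then $\kappa/4<C\alpha_n\sqrt{V_{\tau_n}}$, because the steps are nonincreasing. The first bound in (12) thus proves (i). It also proves (ii), since $\|\lambda_k\|^2\le CV_k$.

For (iii), use (9) and (12) when $k\ge n$. When $k<n$, use $\mathrm{res}(z_{k+1})\le\|\mathcal A(z_{k+1})\|\le C(1+\|\lambda_{k+1}\|)$.

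For (iv), the stopped supermartingale converges a.s. On $\{\tau_n=\infty\}$ it follows that $\sum_k\theta_k<\infty$ and that $V_k$ converges. By (3), $\|z_k-z_\star\|$ then converges. This argument applies to any $z_\star\in\mathcal Z_\star$, with different constants and the same $\tau_n$. Applying it to a countable dense subset shows that, a.s. on $\{\tau_n=\infty\}$, $\|z_k-z_\star\|$ converges for all $z_\star\in\mathcal Z_\star$ simultaneously.

By (iii) and (C2), $\liminf_k\mathrm{res}(z_k)=0$ a.s. on this event. The bounded sequence $(z_k)$ therefore has a cluster point $\bar z\in\mathcal Z_\star$. Since $\|z_k-\bar z\|$ converges, its limit is zero. ∎

**Theorem 1.** *A schedule is universal if and only if (C1)–(C4) hold. In that case, for every admissible game and initialization, $(u_k,\lambda_k)$ converges a.s. to a KKT point.*

*Proof.* Let the schedule be universal. Proposition 1 gives (C3), and hence $\alpha_k\to0$. Proposition 3 then gives (C4). If $Q_k$ were bounded, Proposition 2(i) would apply for all $n$ with one small $\omega$, so (C2) holds. Proposition 2(ii) gives (C1).

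Conversely, (C3) implies $\inf_n\alpha_n^2(1+S_n^2)=0$. By Lemma 3(i), a.s. some $\tau_n$ is infinite. Lemma 3(iv) completes the proof. ∎

**Remark 1.** No power law $\alpha_k=c(k+a)^{-q}$, with $c,a>0$ and $q\ge0$, belongs to a universal schedule. For $q>1/2$, (C2) fails. For $q\le1/2$, (C3) fails because $\alpha_kS_k\ge k\alpha_k^2$. Bounded batches are excluded by (C2) and (C4). On the other hand, for any $\delta\in(1/3,1)$, the choice

$$\alpha_k=\frac1{\sqrt{(k+2)\ln(k+2)}},\qquad M_k=\big\lceil(\ln\ln(k+16))^2\big\rceil \tag{13}$$

is universal. Indeed, $\alpha_kS_k=O(1/\ln k)$, and (C2) and (C4) follow from the integral test. By comparison, [1] and [3] require superlinear batch growth.

**Remark 2.** Theorem 2 of [1] asserts convergence for a class of steps that includes $c/(k+a)$ and $c/\sqrt{k+a}$. Propositions 2(i) and 1, respectively, give counterexamples, even without noise. The argument in [1] uses a global Lipschitz constant for $\mathcal A$, which does not exist for (4). It also uses a residual defined with step $\alpha_k$, which tends to zero along every bounded sequence in $\mathcal Z$. This correction concerns only the algorithmic part of [1].

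## V. Optimal Rate of Universal Schedules

Fix $R\ge2$ and $\eta\in(0,1)$. Let $\mathcal R_k$ be the infimum of all $\varepsilon$ such that

$$\mathbb P\Big\{\min_{1\le j\le k}\mathrm{res}(z_j)\le\varepsilon\Big\}\ge1-\eta$$

for every instance of size at most $R$. Let $W_k=\sum_{j<k}M_j$ be the number of samples used by each agent.

**Theorem 2.** *Every universal schedule satisfies (i)–(iii).*

*(i) There is $C'$, depending only on the schedule, $R$ and $\eta$, such that whenever $Q_k\ge1$,*

$$\frac1{30\sqrt{Q_k}}\le\mathcal R_k\le\frac{C'}{\sqrt{Q_k}}.$$

*(ii) $\limsup_kk^{1/6}\mathcal R_k=\infty$ and $\limsup_kW_k^{1/8}\mathcal R_k=\infty$.*

*(iii) If $\alpha_kS_k\to0$, then $\mathcal R_k\sqrt{\ln k}\to\infty$.*

*The exponents in (ii) are sharp:*

*(iv) For every $\rho>1$ there is a universal schedule, independent of $R$ and $\eta$, with $\mathcal R_k=O(k^{-1/(2+4\rho)})$ and $\mathcal R_k=O(W_k^{-1/(2+6\rho)})$.*

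*Proof.* (i) By (C3) and Lemma 3(i), we can choose $n$ so that $\mathbb P\{\tau_n<\infty\}\le\eta/2$ for all instances of size at most $R$. By Lemma 3(iii) and Markov's inequality, there is $C'$ such that

$$\sum_{j\ge0}\alpha_j^2\,\mathrm{res}(z_{j+1})^2\le C'^2$$

with probability at least $1-\eta$. This gives the upper bound.

For the lower bound, take (5) with $\omega=1/(10\sqrt{Q_k})$. This instance is deterministic and has size at most $2$. By Proposition 2(i), $u_j-\mathbb F(u_j)\in\mathcal D$ and $\mathrm{res}(z_j)=\omega\|u_j\|\ge\omega/3$ for all $j\le k$.

(ii) Since $Q_n\le\alpha_0S_n$, (C3) gives a sequence of indices $n$ along which $\alpha_nQ_n\to0$. For such an $n\ge1$, let $k$ be the first index with $Q_k\ge2Q_n$. Then $Q_k\le3Q_n$. Monotonicity of the steps and the Cauchy–Schwarz bound $S_k^2\le BW_k$ give

$$Q_n\le\sum_{j=n}^{k-1}\alpha_j^2\le\min\big\{\alpha_n^2k,\ \alpha_n\sqrt{BW_k}\big\}.$$

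Hence $Q_n^3\le(\alpha_nQ_n)^2k$ and $Q_n^4\le(\alpha_nQ_n)^2BW_k$. Along these indices, $Q_k^3/k\to0$ and $Q_k^4/W_k\to0$. The claim follows from (i).

(iii) Here $k\alpha_k^2\le\alpha_kS_k\to0$, so $Q_k=o(\ln k)$. Apply (i).

(iv) Choose $\delta\in(1/3,1)$ and $\nu>\rho/(\rho-1)$, and put $q_i=2^{\nu^i}$ for $i\ge0$. Starting from $Q_0=0$, define recursively

$$\alpha_k=\begin{cases}1,&Q_k<q_0,\\ q_i^{-\rho},&q_i\le Q_k<q_{i+1},\end{cases}\qquad M_k=\lceil Q_{k+1}^{\rho}\rceil. \tag{14}$$

The steps are nonincreasing. Each plateau ends after finitely many iterations, so (C2) holds. Condition (C4) follows from $B\le1+\int_1^\infty q^{-\rho}\,dq$.

To check (C3), let $i\ge1$ and let $k$ be the first index with $Q_k\ge q_i$. Then $Q_k\le2q_i$, and all earlier steps are at least $q_{i-1}^{-\rho}$. Thus $S_k\le2q_iq_{i-1}^\rho$, and

$$\alpha_kS_k\le2q_i^{\,1+\rho/\nu-\rho}\to0\quad\text{as }i\to\infty.$$

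So the schedule is universal.

For $k\ge1$ we have $\alpha_k\ge Q_k^{-\rho}$, and therefore

$$Q_{k+1}^{1+2\rho}\ge Q_k^{2\rho}(Q_k+\alpha_k^2)\ge Q_k^{1+2\rho}+1.$$

Since $Q_1=1$, it follows that $k\le Q_k^{1+2\rho}$ and $W_k\le2kQ_k^\rho\le2Q_k^{1+3\rho}$. Apply (i). ∎

**Remark 3.** In terms of accuracy, the best universal schedules need about $\varepsilon^{-6}$ iterations and $\varepsilon^{-8}$ samples, up to an arbitrarily small loss in the exponents. By (iii), a polynomial rate requires $\alpha_kS_k$ to approach zero along a subsequence without converging to it. In (14), each drop of the step size gives the players a chance to stop a windup, and the long plateau after it reduces the residual.

## VI. Extensions

### A. Affine constraints and multiplier resets

The following safeguard borrows the idea of expanding truncations from stochastic approximation [13]. It involves only the coordinator and uses no constant of the game.

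**Reset rule.** At the start of iteration $k$, if $\|\lambda_k\|>\alpha_k^{-1/2}$, set $\lambda_k=\tilde\lambda_{k-1}=0$.

When this rule is used, residuals are evaluated at the iterates as computed, before any reset.

**Theorem 3.** *Consider either (a) Algorithm 1 on the admissible games with affine $\mathbb G$, or (b) Algorithm 1 with the reset rule on all admissible games. In each setting, a schedule is universal if and only if (C1), (C2) and (C4) hold and $\alpha_k\to0$. In that case, the corresponding worst-case residual satisfies $\mathcal R_k=\Theta(Q_k^{-1/2})$. In particular, $\delta\in(1/3,1)$, $\alpha_k=(k+1)^{-q}$ and $M_k=k+1$, with $0<q<1/2$, give $\mathcal R_k=\Theta(k^{q-1/2})$.*

*Proof.* If $\inf_k\alpha_k>0$, take $\mathcal D=[-1,1]$, $J=Ku^2/2$ and $g\equiv-1$, with $K\inf_k\alpha_k\ge2$. Starting from $(1,0)$ gives $u_k=(-1)^k$. This game and those of Propositions 2–3 have affine constraints and never trigger a reset. They prove necessity and the lower bound on $\mathcal R_k$ in both settings.

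For sufficiency, consider instances of size at most $R$. In (a), $\ell_H=0$, so $\tau_n=\infty$ once $\alpha_nR\le\kappa/4$. Lemma 3(iii)–(iv) gives convergence and the upper bound.

In (b), choose $n\ge1$ with $R(\alpha_n+\sqrt{\alpha_n})\le\kappa/4$. After the reset test, every iteration $k\ge n$ is regular.

Suppose a reset occurs at time $k$. Until the next reset, the process is a run of Algorithm 1 with the shifted schedule $(\alpha_{k+j},M_{k+j})_{j\ge0}$, on an instance of size at most $R$. Apply Lemma 3(i)–(ii) to this run, conditionally on the past, with starting index $1$ and $\Lambda=\alpha_k^{-1/2}$. Since the reset thresholds are nondecreasing, the probability of another reset is at most $C\alpha_k$. Enlarge $n$ so that $C\alpha_n\le1/2$. The expected number of resets from time $n$ onward is then at most $2$.

Split the trajectory after time $n$ at the resets. Almost surely there is a last segment, and it is an infinite run of regular iterations. Lemma 3(iv), applied conditionally at each possible starting time, shows that it converges to a KKT point.

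For the rate, consider $\sum_k\alpha_k^2\,\mathrm{res}(z_{k+1})^2$. By Lemma 3(iii), each segment that starts with a reset contributes at most $C$ in conditional expectation. The segment that starts at time $n$ has size at most $2R+\alpha_n^{-1/2}$, so the same lemma bounds its contribution. The first $n$ terms are controlled by the $L^2$ bound $R+2RS_k$ on the multipliers, which resets preserve. The sum therefore has uniformly bounded expectation, and Markov's inequality gives the upper bound. ∎

### B. Extragradient

The windup is not specific to golden ratio averaging. Consider mini-batch extragradient [14],

$$y_k=\mathrm{proj}_{\mathcal Z}\big(z_k-\alpha_k(\mathcal A(z_k)+e_k)\big),\qquad z_{k+1}=\mathrm{proj}_{\mathcal Z}\big(z_k-\alpha_k(\mathcal A(y_k)+e_k')\big), \tag{15}$$

where the two evaluations use independent batches of size $M_k$.

**Proposition 4.** *For positive nonincreasing $(\alpha_k)$, the primal iterates of (15) converge a.s. to a v-SGNE, for every admissible game and initialization, if and only if (C2)–(C4) hold.*

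*Proof.* See Appendix. ∎

## VII. Conclusion

We characterized the preset nonincreasing schedules for which the stochastic golden ratio algorithm solves every admissible game. Cycling requires the squared steps to be nonsummable, while curved coupling constraints require the step to be occasionally much smaller than the reciprocal of its running sum. Together, these requirements exclude all power laws and limit the best-iterate residual exponent to $1/6$. A preset multiplier reset restores every exponent below $1/2$.

The lower bounds concern the iterations studied here, with one nonincreasing step size shared by all agents. Nonmonotone schedules, separate schedules for the coordinator, and last-iterate rates are left for future work.

## Appendix

### Proof of Lemma 2

The use of two projection inequalities follows [2], and the use of the increments $p_k$ to reach $\delta>1/3$ follows [5]. Let $d_k=z_{k+1}-z_k$. By (3), $d_k=p_k-\delta p_{k-1}$ and

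$$\Delta_k:=\frac{\|\tilde z_{k+1}-z_\star\|^2-\|\tilde z_k-z_\star\|^2}{1-\delta}=2\langle p_k,z_{k+1}-z_\star\rangle-(1+\delta)\|p_k\|^2. \tag{16}$$

The projection step means that $-p_k-\alpha_k\widehat{\mathcal A}_k\in\mathcal N_{\mathcal Z}(z_{k+1})$. Testing this inclusion with $z_\star$, and the preceding one with $z_{k+1}$, gives

$$\langle p_k,z_{k+1}-z_\star\rangle\le-\alpha_k\langle\widehat{\mathcal A}_k,z_{k+1}-z_\star\rangle,\qquad -\alpha_{k-1}\langle\widehat{\mathcal A}_{k-1},d_k\rangle\le\langle p_{k-1},d_k\rangle.$$

By monotonicity, $\langle\mathcal A(z_k),z_k-z_\star\rangle\ge\langle\mathcal A(z_\star),z_k-z_\star\rangle\ge0$. Consequently,

$$\langle p_k,z_{k+1}-z_\star\rangle\le-\alpha_k\langle e_k,z_k-z_\star\rangle+\frac{\alpha_k}{\alpha_{k-1}}\langle p_{k-1},d_k\rangle+\alpha_k\|\widehat{\mathcal A}_k-\widehat{\mathcal A}_{k-1}\|\,\|d_k\|. \tag{17}$$

We have $2\langle p_{k-1},d_k\rangle\le\|p_k\|^2+(1-2\delta)\|p_{k-1}\|^2$. Since $\alpha_k\le\alpha_{k-1}$,

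$$2\frac{\alpha_k}{\alpha_{k-1}}\langle p_{k-1},d_k\rangle\le\|p_k\|^2+b\|p_{k-1}\|^2.$$

Next, Young's inequality, (1) and (7) give

$$\begin{aligned}2\alpha_k\|\widehat{\mathcal A}_k-\widehat{\mathcal A}_{k-1}\|\,\|d_k\|&\le\frac\kappa2\|d_k\|^2+\frac6\kappa\Big(\frac{\kappa^2}{16}\|d_{k-1}\|^2+\epsilon_k+\epsilon_{k-1}\Big)\\&\le\kappa\big(\|p_k\|^2+2\|p_{k-1}\|^2+\|p_{k-2}\|^2\big)+\frac6\kappa(\epsilon_k+\epsilon_{k-1}),\end{aligned}$$

where we used $\|d_j\|^2\le2\|p_j\|^2+2\|p_{j-1}\|^2$. Insert these bounds into (16)–(17). Since $\delta-\kappa=b+5\kappa$,

$$\begin{aligned}\Delta_k\le{}&-(b+5\kappa)\|p_k\|^2+(b+2\kappa)\|p_{k-1}\|^2+\kappa\|p_{k-2}\|^2\\&+\frac6\kappa(\epsilon_k+\epsilon_{k-1})-2\alpha_k\langle e_k,z_k-z_\star\rangle.\end{aligned}$$

By the definition of $V_k$, this is

$$V_{k+1}-V_k\le-\kappa\big(\|p_k\|^2+\|p_{k-1}\|^2\big)+\frac{12}\kappa\epsilon_k-2\alpha_k\langle e_k,z_k-z_\star\rangle.$$

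Adding $\kappa\theta_k$ and using $\kappa\le1/\kappa$ proves (8).

Finally, apply the residual bound in (1) with $v=-p_k/\alpha_k-\widehat{\mathcal A}_k$. By (7),

$$\alpha_k\,\mathrm{res}(z_{k+1})\le\|p_k\|+\|d_k\|+\sqrt{\epsilon_k}\le2\|p_k\|+\|p_{k-1}\|+\sqrt{\epsilon_k}.$$

The Cauchy–Schwarz inequality gives (9). ∎

### Proof of Proposition 4

*Sufficiency.* Write $\widehat{\mathcal A}_k'=\mathcal A(y_k)+e_k'$ and $\epsilon_k'=\alpha_k^2\|e_k'\|^2$. The two projections in (15) give

$$\|z_{k+1}-z_\star\|^2\le\|z_k-z_\star\|^2-\|z_{k+1}-z_k\|^2-2\alpha_k\langle\widehat{\mathcal A}_k',z_{k+1}-z_\star\rangle$$

and $\langle z_k-\alpha_k\widehat{\mathcal A}_k-y_k,z_{k+1}-y_k\rangle\le0$. Expanding around $y_k$, and using Young's inequality and monotonicity, we obtain

$$\|z_{k+1}-z_\star\|^2\le\|z_k-z_\star\|^2-\|y_k-z_k\|^2+\alpha_k^2\|\widehat{\mathcal A}_k'-\widehat{\mathcal A}_k\|^2-2\alpha_k\langle e_k',y_k-z_\star\rangle.$$

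Now call $k$ regular if $\alpha_k(\ell+\ell_H\|\lambda_k\|)\le1/3$. Redefine $V_k=1+\|z_k-z_\star\|^2$ and $\theta_k=\|y_k-z_k\|^2+\epsilon_k$. At regular iterations, (1) gives

$$V_{k+1}+\tfrac23\theta_k\le V_k+4(\epsilon_k+\epsilon_k')-2\alpha_k\langle e_k',y_k-z_\star\rangle,\qquad \alpha_k^2\,\mathrm{res}(y_k)^2\le3\theta_k.$$

The inner product has zero conditional mean because the batches are independent. The multiplier of $y_k$ is within $\alpha_k\|\widehat G_k\|$ of $\lambda_k$, so $\mathbb E_k[\epsilon_k+\epsilon_k']\le C\alpha_k^2V_k/M_k$. Also, $\lambda_{k+1}-\lambda_k$ has $L^2$ norm at most $2R\alpha_k$.

Thus (10) and (11) hold with $\kappa=2/3$. The proof of Lemma 3 applies with $\mathrm{res}(y_k)$ in place of $\mathrm{res}(z_{k+1})$, because summability of $\theta_k$ gives $y_k-z_k\to0$. Convergence follows as in Theorem 1.

*Necessity.* If (C3) fails, use (4) with $z_0=(1,0)$ and $K\ge\max\{2/\alpha_0,2/\sqrt c\}$. Suppose $u_k=1$ and $\lambda_k\ge KS_k/2$. As in Proposition 1, the primal component of $y_k$ is $-1$. The second step then gives $u_{k+1}=1$ and $\lambda_{k+1}\ge\lambda_k+K\alpha_k/2$. By induction, $u_k$ stays at the infeasible point $1$.

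If (C2) fails, use (5) with $\omega\alpha_0\le1/2$. The primal projections are inactive, and

$$\|u_{k+1}\|^2=(1-\omega^2\alpha_k^2+\omega^4\alpha_k^4)\|u_k\|^2,$$

so $\|u_k\|$ has a positive limit.

If (C3) holds and (C4) fails, use the game of Proposition 3. There $u_{k+1}=\mathrm{proj}_{\mathcal D}(u_k-\alpha_ke_k')$, and the proof of that proposition applies with $\delta=0$ and $u_k$ in place of $\tilde u_k$. ∎

## References

[1] S. S. Yadollahi, H. Kebriaei, and S. Soudjani, "Stochastic generalized dynamic games with coupled chance constraints," arXiv:2501.02279, 2025.

[2] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[3] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking in merely monotone games," arXiv:2002.08318, 2020.

[4] A. Alacaoglu, A. Böhm, and Y. Malitsky, "Beyond the golden ratio for variational inequality algorithms," arXiv:2212.13955, 2022.

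[5] S. Soe, M. K. Tam, and V. Vetrivel, "GRAAL for variational inequalities revisited: Sharp parameter range and adaptive step sizes," arXiv:2610.34975, 2026.

[6] D. V. Hieu, Y. J. Cho, and Y.-B. Xiao, "Golden ratio algorithms with new stepsize rules for variational inequalities," arXiv:1904.07591, 2019.

[7] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling," in *Advances in Neural Information Processing Systems*, 2020.

[9] T. Yoon and N. Loizou, "On same-sample and independent-sample stochastic extragradient for monotone variational inequalities," arXiv:2608.06182, 2026.

[10] T. Tatarenko and L. W. Hacker, "Tikhonov regularization for monotone v-GNE problems with non-linear constraints," arXiv:2611.36188, 2026.

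[11] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Transactions on Automatic Control*, vol. 58, no. 3, pp. 594–609, 2013.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[14] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM Journal on Optimization*, vol. 27, no. 2, pp. 686–724, 2017.
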